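# Progressive distillation can teach the right coordinates and the wrong features

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate checkpoints of a teacher trained on sparse parity correlate with the variables in the support. This implicit curriculum tells a student which coordinates matter. We ask whether it also gives the student features from which the parity can be computed. In the two-stage training model used to analyze the curriculum, it does not. For a parity on $d$ bits, a student of width $\mathrm{poly}(d)$ learns the task from labels. When distilled from the intermediate checkpoint, the same student stays near chance accuracy, at every width. The curriculum is a linear form with independent random coefficients, and every student neuron collapses onto it. Reading the parity off this form takes $\tilde\Theta(2^d)$ neurons, even with freely chosen biases. Rounding the student's first gradient removes the trap.

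## 1. Introduction

A fully trained teacher can be a poor source of supervision for a small student (Cho & Hariharan, 2019; Mirzadeh et al., 2020). *Progressive distillation* responds by first showing the student earlier checkpoints of the teacher. Anonymous (n.d.) explains its success on sparse parity through an *implicit curriculum*: an early checkpoint correlates with each variable in the support, so the student can locate the support from few samples.

Locating the support is only part of learning a parity. The student must also compute a product of $d$ bits with few neurons. This raises a question: **are the features learned from the curriculum as good as those learned from labels?**

We answer it for the task, initialization, loss and two-stage algorithm analyzed in that work. The features are exponentially worse (Section 3). A student that succeeds with labels, or with the hard labels of the final teacher, fails with the same teacher's intermediate checkpoint. The cause is arithmetic (Section 4). Labels give a neuron weights of equal magnitude on the support, whereas the curriculum gives it random magnitudes.

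This requires a correction to Anonymous (n.d.). Their Lemma B.5 gives the checkpoint a positive correlation of order $1/d$ with every support variable. Its proof normalizes a neuron's signs, which cannot be done for all neurons at once. The correlations are in fact centered and random. For large $d$ and accurate gradients, the progressively distilled student of their Theorem B.8 does not reach small loss. Their insight that the checkpoint reveals the support is correct, and we give a modified student that benefits from it.

**Related works.** Theoretical studies of progressive distillation have concerned its benefits (Harutyunyan et al., 2023; Panigrahi et al., 2025; Gupta & Karmalkar, 2025). We know of no earlier proof that the checkpoint of a successful teacher can defeat a student that would otherwise learn parity.

The closest technical results concern initialization. Abbe et al. (2025) show that almost-full parities are learnable from Rademacher weights, and that a large enough constant Gaussian perturbation prevents this. Shoshani & Shamir (2025) prove that perturbed gradient descent fails on large fixed parities from Gaussian weights. Our Theorem B.9 follows their approach, which goes back to Abbe & Sandon (2020). Here the initialization is good and the teacher causes the damage. Our main bounds also allow output weights of any size.

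Boursier & Flammarion (2024) show, in another setting, that early alignment of neurons can prevent convergence. The resemblance between random signed sums and independent points is known from number partitioning (Borgs et al., 2009).

## 2. Setup

The input $x$ is uniform on $\{\pm1\}^n$, and the label is $y=\chi_S(x)=\prod_{i\in S}x_i$ with $|S|=d$. Following Barak et al. (2022), we take $d$ even and $n>d$ odd. Teacher and student are networks
$$f(x)=\sum_{k=1}^m a_k\,\sigma(w_k\cdot x+b_k),\qquad \sigma(t)=\max(t,0),$$
of widths $m_T$ and $m_S$. Accuracy is $\mathrm{acc}(f)=\frac12+\frac12\mathbb E[y\operatorname{sign}f(x)]$.

Neurons are initialized in pairs. For $k\le m/2$, independently, $w_k$ is uniform on $\{\pm1\}^n$ and $b_k$ is uniform on the grid $\mathcal B=\{j/d:j\in\mathbb Z,\ |j|<d\}$. Neuron $k$ has $a_k=1/m$. Its twin has the same $w_k,b_k$ and output weight $-1/m$. Thus $f=0$ initially.

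### 2.1. Distillation strategies

Training has two stages. **Stage 1** takes one gradient step on the hinge loss $\max(0,1-f(x)g(x))$, where $g$ is the supervision. Weight decay cancels the old hidden weights, so the update is
$$w_k\leftarrow\eta\,a_kG_k,\qquad G_k=\mathbb E\big[g(x)\,\mathbf 1\{w_k\cdot x>0\}\,x\big].$$
The bias does not appear because $w_k\cdot x$ is an odd integer. We call this step *exact*. With a finite batch, the expectation is replaced by an average. **Stage 2** trains only the output weights.

The teacher uses $g=y$, with $\eta$ chosen so that its exact support weights have magnitude $1/(2d)$. Its *checkpoint* $f_T$ is the network after stage 1. We compare two students.

1. *Training on labels* uses $g=y$. This is also one-shot distillation from the hard labels of a teacher with zero loss.
2. *Progressive distillation* uses $g=f_T$, or $g=\operatorname{sign}f_T$, in stage 1. Our lower bounds allow any choice of output weights in stage 2.

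## 3. Progressive Distillation Can Trap the Student

**Theorem 3.1** (Informal version of Theorems B.2 and B.6–B.8). *Let $d$ be large, let $n\ge40d^3$ or $n=d+1$, and let the teacher have width at least $Cd^6$. Each statement below holds with probability at least $0.9$.*

1. *Trained on labels, a network of width at least $Cd^6$ can reach zero loss in stage 2. This applies to the teacher and to the student.*
2. *After an exact step on the checkpoint's logits, a student of any width has accuracy at most $\frac12+O(d^{3/2}2^{-d/2})$. If it may also choose its biases freely, a constant advantage requires width $\Omega(2^d/d^2)$.*
3. *The accuracy remains $\frac12+o_d(1)$ with large finite batches. It also does with an exact step on the checkpoint's hard labels, when $n$ and $m_T$ are large in terms of $d$.*

The width $2^d$ is the size of the truth table, and for wide teachers and large $n$ it suffices. For $n=d+1$, learning from labels takes polynomial time in total. In that case the curriculum turns a polynomial requirement into an exponential one.

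**Does mixing in labels, or training all layers, help?** Let stage 1 use $g=\alpha y+(1-\alpha)f_T$, and let $\kappa\in[0,1]$ be the checkpoint's share of the gradient on the support.

**Theorem 3.2** (Informal version of Theorem B.9). *After stage 1, train all parameters on the true labels by noisy gradient descent on the linear loss. The expected accuracy is at most $\frac12+e^{-\kappa^2d/8}\cdot\mathrm{poly}$, where the polynomial depends on the network size, number of steps, step size and noise level.*

With resources polynomial in $d$, this student can succeed only if $\kappa=O(\sqrt{\log d/d})$. It must almost ignore the checkpoint.

## 4. Mechanistic Understanding: The Curriculum Is a Random Linear Form

### 4.1. What the checkpoint teaches

Let $c=\mathbb E[f_T(x)x]$ be the vector of degree-1 correlations. Each teacher neuron has equal magnitudes on $S$, but it has its own random signs. Summing over neurons makes the $c_i$, $i\in S$, independent random walks, given the teacher's biases.

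The paired initialization also makes $f_T$ an odd function. As a result, $G_k=c/2$ for every student neuron. The student becomes a function of the single number $c\cdot x$.

### 4.2. Why this is a poor feature

The difference between the laws of $c_S\cdot x_S$ on the two classes has Fourier transform proportional to $\prod_{i\in S}\sin(tc_i)$. With equal magnitudes, this product reaches modulus one at a low frequency, and a short sawtooth computes the parity. With random magnitudes, its mean square is $O(2^{-d})$ up to exponentially high frequencies. The two classes are then finely interleaved along the line.

### 4.3. Removing the trap

The support and signs of the curriculum are useful, and only its magnitudes do harm. Suppose the student keeps the $d$ largest coordinates of each gradient and rounds them to a common magnitude. Then width $O(d\log d)$ and $O(d^4(\log n+\varepsilon^{-2}))$ samples give loss $\varepsilon$ (Proposition B.10). Kou et al. (2024) used sign-based updates to learn parities from labels.

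**Remark 4.1.** Our results concern the two-stage model and large $d$. They do not contradict the experiments of Anonymous (n.d.), which use $d=6$ and online SGD. Theorem 3.2 trains all layers, but it needs gradient noise and the linear loss.

## 5. Conclusion

An implicit curriculum can identify the relevant coordinates while destroying the structure that lets a small network use them. On parity, this costs a factor exponential in the size of the support, and rounding avoids the cost. Whether teachers trained end to end by online SGD set the same trap remains open.

## References

Abbe, E. and Sandon, C. On the universality of deep learning. *NeurIPS*, 2020.

Abbe, E., Cornacchia, E., Hązła, J., and Kougang-Yombi, D. Learning high-degree parities: The crucial role of the initialization. *ICLR*, 2025.

Anonymous. Progressive distillation improves feature learning via implicit curriculum. Manuscript, n.d.

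Ardeshir, N., Hsu, D., and Sanford, C. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *COLT*, 2023.

Barak, B., Edelman, B., Goel, S., Kakade, S., Malach, E., and Zhang, C. Hidden progress in deep learning: SGD learns parities near the computational limit. *NeurIPS*, 2022.

Borgs, C., Chayes, J., Mertens, S., and Nair, C. Proof of the local REM conjecture for number partitioning I. *Random Structures & Algorithms*, 2009.

Boursier, E. and Flammarion, N. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

Cho, J. H. and Hariharan, B. On the efficacy of knowledge distillation. *ICCV*, 2019.

Erdős, P. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.

Gupta, S. and Karmalkar, S. Efficient knowledge distillation via curriculum extraction. Preprint, 2025.

Harutyunyan, H., Rawat, A. S., Menon, A. K., Kim, S., and Kumar, S. Supervision complexity and its role in knowledge distillation. *ICLR*, 2023.

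Kou, Y., Chen, Z., Gu, Q., and Kakade, S. Matching the statistical query lower bound for k-sparse parity problems with sign stochastic gradient descent. *NeurIPS*, 2024.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Mirzadeh, S. I., Farajtabar, M., Li, A., Levine, N., Matsukawa, A., and Ghasemzadeh, H. Improved knowledge distillation via teacher assistant. *AAAI*, 2020.

Montgomery, H. L. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Panigrahi, A., Liu, B., Malladi, S., Risteski, A., and Goel, S. Progressive distillation induces an implicit curriculum. *ICLR*, 2025.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Shoshani, I. and Shamir, O. Hardness of learning fixed parities with neural networks. arXiv:2501.00817, 2025.

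## A. Additional background

We take $S=[d]$, with $d$ larger than an absolute constant, and $\delta\in(0,\frac12)$. The letter $C$ denotes absolute constants that may change between occurrences. We write $\odot$ for the coordinatewise product.

**Fact A.1** (O'Donnell, 2014, §5.3). Let $\zeta_j$ be the Fourier coefficient of majority on $n$ bits at a set of size $j$, and put $\zeta=|\zeta_{d-1}|$. Then $\zeta>0$ and $|\zeta_{d+1}|=\gamma\zeta$, where $\gamma=(d-1)/(n-d)$. Also $|\zeta_n|\ge1/(C\sqrt n)$, so $\zeta\ge d^{-3/2}/C$ when $n=d+1$.

**Fact A.2** (Erdős, 1945). If at least $N$ of the numbers $p_k$ are at least $\frac12$, then a randomly signed sum $\sum_k\pm p_k$ lies in a given interval of length $\ell$ with probability at most $C(\ell+1)/\sqrt N$.

**Fact A.3** (Contraction; Ledoux & Talagrand, 1991). If each $\psi_k$ is 1-Lipschitz with $\psi_k(0)=0$, and the $\epsilon_k$ are independent random signs, then
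$$\mathbb E\max_x\Big|\sum_k\epsilon_k\psi_k(w_k\cdot x)\Big|\le2\,\mathbb E\Big\|\sum_k\epsilon_kw_k\Big\|_1.$$

**Fact A.4** (Shalev-Shwartz & Ben-David, 2014, Ch. 14). Suppose a convex loss has stochastic gradients of norm at most $G$ and vanishes at a point within distance $R$ of the start. After $N$ SGD steps of size $R/(G\sqrt N)$, the averaged iterate has expected loss at most $RG/\sqrt N$.

**Two elementary tools.** Let $X=\sum_{i\in S}x_i$ and $X^\circ=X-x_1-x_2$. For $\{1,2\}\subseteq U\subseteq S$, averaging over $x_1,x_2$ gives
$$\mathbb E[\chi_U\,\sigma(X+k)]=\tfrac14\,\mathbb E\big[\chi_{U\setminus\{1,2\}}\,(2-|X^\circ+k|)_+\big].\tag{1}$$

Call an initialization *balanced* if every value in $\mathcal B$ is the bias of at least $m/(8d)$ pairs. By a Chernoff bound, this fails with probability at most $2de^{-m/(32d)}$. For $m\ge64d^4$, that is at most $e^{-d}$.

## B. Formalization of Sections 3 and 4

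### B.1. Learning from labels

Let $v_j=1/(2d)$ for $j\in S$ and $v_j=\gamma/(2d)$ otherwise. Then $\|v\|_1<1$ and $\|v_{S^c}\|_2\le1/(2\sqrt{n-d})$.

**Lemma B.1** (cf. Barak et al., 2022). *After an exact step on labels with $\eta=m/(d\zeta)$, pair $k$ has hidden weights $\pm s_k\odot v$. The $s_k$ are uniform on $\{\pm1\}^n$, independent of each other and of the biases. With batch size $B$, with probability $1-\delta$, every hidden weight vector is within $\ell_1$ distance*
$$\frac{Cn}{d\zeta}\sqrt{\frac{\log(nm/\delta)}B}\tag{2}$$
*of its exact value.*

*Proof.* We have $\mathbf 1\{w\cdot x>0\}=\frac12+\frac12\mathrm{Maj}(w\odot x)$. Hence $G_{k,j}=\frac12\zeta_{|S\triangle\{j\}|}\,\chi_S(w_k)\,w_{k,j}$. Since $d$ is even, $w\mapsto\chi_S(w)w$ is an involution of the cube, so the signs are uniform. Hoeffding's inequality and a union bound give (2). ∎

The next proof averages over sign patterns, as in Ardeshir et al. (2023) and Abbe et al. (2025).

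**Theorem B.2.** *Let $n\ge40d^3$ or $n=d+1$. Suppose $m\ge Cd^6/\delta^2$ and $B\ge Cn^2d^3\zeta^{-2}\log(nm/\delta)$. With probability $1-\delta$, after stage 1 on labels, some output weights give $yf(x)\ge1$ for all $x$. Moreover, $Cd^6/\varepsilon^2$ SGD steps in stage 2 give expected hinge loss at most $\varepsilon$.*

*Proof.* Let $\beta(b)=\mathbb E[y\,\sigma(v\cdot x+b)]$. We first find $b\in\mathcal B$ with $|\beta(b)|\ge d^{-5/2}/C$.

If $n\ge40d^3$, take $b=0$. By (1),
$$|\beta(0)|\ge\frac{\Pr(X^\circ=0)}{4d}-\|v_{S^c}\|_2\ge\frac{d^{-3/2}}{4\sqrt2}-\frac{d^{-3/2}}{12}.$$

If $n=d+1$, take $b=(4-d)/(2d)$. The neuron is inactive when $x_n=-1$ and equals $\sigma(X+3)/(2d)$ otherwise. By (1),
$$|\beta(b)|=\frac{\Pr(X^\circ=2)-\Pr(X^\circ=4)}{16d}=\frac{6\Pr(X^\circ=2)}{16d(d+2)}.$$

Write $\beta=\beta(b)$. Suppose the initialization is balanced, and consider the $N\ge m/(8d)$ pairs with bias $b$. Sum over their first members to define
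$$f^*(x)=\frac2{N\beta}\sum_k\chi_S(s_k)\,\sigma\big((s_k\odot v)\cdot x+b\big).$$
The substitution $s_k\mapsto s_k\odot x$ shows that $\mathbb E_sf^*(x)=2y$. Symmetrization, Fact A.3 and $\|v\|_1<1$ give
$$\mathbb E\max_x|f^*(x)-2y|\le\frac{12}{|\beta|\sqrt N}.$$
So $yf^*\ge\frac32$ everywhere with probability $1-\delta/3$.

The output weights $a^*$ of $f^*$ have $\ell_1$ norm $2/|\beta|$. By (2), batch errors change $f^*$ by at most $\frac12$, with probability $1-\delta/3$.

Finally, stage-2 gradients have norm at most $3\sqrt m$, the initial output weights have norm $m^{-1/2}$, and $\sqrt m\|a^*\|_2\le C\sqrt d/|\beta|\le Cd^3$. Apply Fact A.4. ∎

### B.2. First stage analysis for the student

**Lemma B.3** (Collapse). *The checkpoint $f_T$ is odd. For any odd supervision $g$, an exact step has $G_k=\frac12\mathbb E[g(x)x]$ for every $k$.*

*Proof.* After stage 1, each teacher pair computes a multiple of $\sigma(w\cdot x+b)-\sigma(-w\cdot x+b)$, which is odd. If $g$ is odd, then $g(x)\,\mathrm{Maj}(w_k\odot x)\,x$ is odd and has mean zero. ∎

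After an exact step on $f_T$ or $\operatorname{sign}f_T$, all hidden weights are therefore equal up to sign. The grid $\mathcal B$ is symmetric. Hence, at every width, the student is a piecewise linear function of one linear form, with at most $2d-1$ kinks.

Unless stated otherwise, the teacher's step is exact from now on.

**Lemma B.4** (Law of the curriculum). *Let $m_T\ge64d^4$, and condition on balanced teacher biases. Then $c=\omega z$ for a constant $\omega$ with $\frac16\le\omega d\sqrt{m_T}\le1$, and the following hold.*

1. *The $z_j$ are independent and symmetric. For $j\notin S$, they are sub-Gaussian with variance proxy $16\gamma^2$.*
2. *For $i\in S$, the $z_i$ are identically distributed with variance one. They give mass at most $C(\ell+m_T^{-1/2})$ to any interval of length $\ell$.*
3. *Their characteristic function $\phi$ is nonnegative on $[-8,8]$. For $|t|\le2^{d+1}$,*
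$$-e^{-d}\le\phi(t)\le\max(e^{-t^2/2},e^{-d}).$$
4. *$\mathbb E\|f_T\|_\infty\le3/\sqrt{m_T}$.*

*Proof.* Let $W$ be uniform on $[-1,1]$. Averaging over $x_j$ gives $\mathbb E[\sigma(v\cdot x+b)x_j]=v_jp_j(b)$, where
$$p_j(b)=\Pr\Big(\sum_{l\ne j}v_lx_l+v_jW+b>0\Big).$$
Thus
$$c_j=\frac{2v_j}{m_T}\sum_{k\le m_T/2}s_{kj}\,p_j(b_k).$$

For $j\in S$, the function $p_j=p$ does not depend on $j$. It is nondecreasing, with $p(0)=\frac12$. By balance, $V=\sum_kp(b_k)^2$ lies in $[m_T/32,m_T/2]$. Set $\omega=\sqrt V/(dm_T)$. Items 1 and 2 follow, using Fact A.2. Item 4 follows from Fact A.3, because each pair computes $1/m_T$ times an odd 2-Lipschitz function of $(s_k\odot v)\cdot x$.

For item 3, we show that $p$ takes values at every scale. Flip the first negative coordinate in $S\setminus\{j\}$. This raises $v\cdot x$ by $1/d$. The map is at most $(d-1)$-to-one, and it is defined unless all these coordinates are positive. Therefore
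$$p(b)\le(d-1)\,p(b-1/d)+2^{1-d}.$$
At the smallest grid point, the event defining $p$ forces all these coordinates to be positive, so $p\le2^{1-d}$ there.

Given $2\le t\le2^{d-2}$, take the smallest $b\in\mathcal B$ with $p(b)\ge1/t$. The preceding grid point $b'$ exists and satisfies
$$1/(2d)\le t\,p(b')\le1.$$
For $1\le t\le2$, the same holds with $b'=0$. At least $8d^3$ pairs have bias $b'$. Since $0\le\cos u\le e^{-u^2/2}$ on $[0,1]$,
$$\Big|\prod_k\cos(t\,p(b_k))\Big|\le e^{-d}\qquad(1\le t\le2^{d-2}).$$
For $0\le t\le1$, this product lies in $[0,e^{-Vt^2/2}]$. The product equals $\phi(t\sqrt V)$, and $\sqrt V\ge8$. ∎

For $i\in S$ and $|t|\le2^d$, item 3 implies
$$\mathbb E\sin^2(tz_i)\le\min\Big(t^2,\frac{1+e^{-d}}2\Big),\qquad \mathbb E\prod_{i\in S}\cos^2(tz_i)\le2^{1-d}+e^{-2t^2}.\tag{3}$$
The second bound uses $(\frac{1+u}2)^d\le2^{-d}+u$ on $[0,1]$, which holds by convexity.

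### B.3. Functions of a linear form

A function $h:\mathbb R\to[-1,1]$ has *$J$ cuts* if it is constant on each component of the complement of $J\ge1$ points. The sign of a piecewise linear function with $J$ kinks has $2J+1$ cuts.

**Lemma B.5.** *Fix any $z\in\mathbb R^n$ and $T=2^L$, with $L\ge1$ an integer. Define*
$$P=\frac1T\int_{-T}^T\prod_{i\in S}\cos^2(tz_i)\,dt,\qquad Q=\int_{-T}^T\prod_{i\in S}\sin^2(tz_i)\,\frac{dt}{1+|t|}.$$

1. *The probability that $z\cdot x$ lies in a given union of $J$ intervals of length $4/T$ is at most $C\sqrt{JP}$.*
2. *Every $h$ with $J$ cuts satisfies*
$$|\mathbb E[y\,h(z\cdot x)]|\le C\sqrt{(J+\|z_S\|_1)\,L\,(P+Q)}.$$

*Proof.* Fixing the coordinates outside $S$ only translates the intervals or the function. So we may assume $z$ is supported on $S$.

Let $\mu$ be the law of $z\cdot x$, and let $\nu(I)=\mathbb E[y\,\mathbf 1\{z\cdot x\in I\}]$. Then $|\nu|\le\mu$, and
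$$|\hat\mu(t)|^2=\prod_{i\in S}\cos^2(tz_i),\qquad|\hat\nu(t)|^2=\prod_{i\in S}\sin^2(tz_i).$$

*High frequencies.* We use the majorant argument (Montgomery, 1994, Ch. 7). The kernel $K(t)=(1-|t|/T)_+$ has a nonnegative Fourier transform. For $\xi\in\{\mu,\nu\}$ and any $t_0$,
$$\int K(t-t_0)|\hat\xi(t)|^2dt\le\iint\hat K(u-u')\,d\mu(u)\,d\mu(u')=\int K|\hat\mu|^2\le TP.$$
Hence $|\hat\xi|^2$ has integral at most $2TP$ over every interval of length $T$.

*Energy at each scale.* Shift the dyadic grid by a uniform element of $[0,1]$. Let $E_\ell(\xi)=\sum_I\xi(I)^2$, summed over the half-open grid intervals of length $\Delta=2^{-\ell}$. By Plancherel,
$$\mathbb E\,E_\ell(\xi)=\frac2{\pi\Delta}\int|\hat\xi(t)|^2\frac{\sin^2(t\Delta/2)}{t^2}dt\le C\int_{-T}^T|\hat\xi|^2\min\Big(\Delta,\frac1{\Delta t^2}\Big)dt+\frac{CP}{\Delta T}.$$
In particular $\mathbb E\,E_L(\mu)\le CP$. The union in item 1 is covered by $6J$ intervals at level $L$, so Cauchy–Schwarz proves that item.

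The minima sum over $\ell\ge0$ to at most $C/(1+|t|)$. We may therefore fix a shift with
$$E_L(\mu)+\sum_{\ell=0}^LE_\ell(\nu)\le C(P+Q).$$

*Decomposing $h$.* On each interval at level $\ell$, let $h_\ell$ equal the value of $h$ at the left endpoint. The measure $\nu$ meets at most $2\|z_S\|_1+2$ intervals at level zero. The difference $h_\ell-h_{\ell-1}$ is constant on level-$\ell$ intervals and nonzero on at most $J$ of them. The difference $h-h_L$ is supported on at most $J$ intervals at level $L$. Thus
$$\Big|\int h\,d\nu\Big|\le\sqrt{(2\|z_S\|_1+2)E_0(\nu)}+2\sum_{\ell=1}^L\sqrt{JE_\ell(\nu)}+2\sqrt{JE_L(\mu)}.$$
Another application of Cauchy–Schwarz proves item 2. ∎

### B.4. Lower bounds for progressive distillation

**Theorem B.6** (Exact gradients). *Let $m_T\ge64d^4$. With probability at least $1-\delta-e^{-d}$, for all $J$, every piecewise linear function $f$ of $c\cdot x$ with at most $J$ kinks satisfies*
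$$\mathrm{acc}(f)\le\frac12+\frac{Cd}\delta\sqrt{\frac{J+d}{2^d}}.$$
*For the student distilled from $f_T$, this applies with $J=2d-1$, for every width, learning rate and choice of output weights. If its biases may then be changed arbitrarily, it applies with $J=m_S$.*

*Proof.* Condition on balanced biases, and apply Lemma B.5 with $T=2^d$. By independence and (3), $\mathbb EP\le C2^{-d}$ and $\mathbb EQ\le Cd2^{-d}$. Also $\mathbb E\|z_S\|_1\le d$. Markov's inequality gives the bound, and Lemma B.3 gives the application. ∎

**Tightness.** Suppose $m_T\ge C9^d/\delta^2$. Apply Lemma B.4(2) and take a union bound over the fewer than $3^d$ nonzero differences of sign patterns. With probability $1-\delta-e^{-d}$, the $2^d$ values of $z_S\cdot x_S$ are at least $\delta3^{-d}/C$ apart. A function with $2^d$ kinks then interpolates their labels. The off-support contribution has mean square at most $16\gamma^2n$, which tends to zero as $n\to\infty$. So the accuracy of this interpolant tends to one in probability.

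Finite batches make the neurons slightly different from one another, and large output weights could amplify the differences. The next result shows that this does not rescue the student.

**Theorem B.7** (Finite batches). *Let $m_T\ge64d^4$. With probability at least $1-\delta-e^{-d}$, the following holds for all $\lambda>0$. Every network with biases in $\mathcal B$ and hidden weights $\pm\lambda(z+e_k)$, where $\|e_k\|_1\le d^{-2}$, satisfies*
$$\mathrm{acc}(f)\le\frac12+\frac C\delta\sqrt{\frac{\log d}d}.$$
*The student distilled from the checkpoint's logits has this form, except with further probability $\delta$, if the batch sizes satisfy*
$$B_T\ge Cn^4d^4m_T\zeta^{-2}\log(nm_T/\delta),\qquad B_S\ge Cn^2d^6m_T\log(nm_S/\delta).$$

*Proof.* We partition the inputs into affine cubes, on most of which the network is affine and the label is still a parity. Condition on balanced biases. Choose $K=\lfloor d/g\rfloor$ disjoint groups in $S$, each of size $g=\lceil8\log_2d\rceil$.

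*Matching within a group.* For a group $G$, let $F(u)=\mathbb E_x[\chi_G\mathbf 1\{z_G\cdot x_G\le u\}]$. This function is supported on an interval of length $2\|z_G\|_1$. By Plancherel and (3),
$$\mathbb E\int F^2=\frac1{2\pi}\int\frac{\mathbb E\prod_{i\in G}\sin^2(tz_i)}{t^2}\,dt\le C2^{-g}.$$
Here the range $|t|>2^d$ contributes at most $2^{-d}$.

Sort the even patterns on $G$ by $z_G\cdot x_G$, do the same for the odd patterns, and match them in order. The mean gap between matched values is $2\int|F|$. By Cauchy–Schwarz, its expectation is at most $C\sqrt{g2^{-g}}$.

*Cells.* A cell consists of one matched pair for each group, together with fixed values of all other coordinates. The cells partition the inputs. Each is an affine image of $\{\pm1\}^K$ on which $y$ is the full parity, up to sign.

Let $\mathcal U=\mathcal B/\lambda$. Call a cell *good* if $z\cdot x$ varies by at most $d^{-2}$ on it, and at some point of the cell is more than $2d^{-2}$ from $\mathcal U$.

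The expected fraction of cells failing the first condition is at most $Cd^2K\sqrt{g2^{-g}}\le C/d$. For the second condition, use Lemma B.5(1) with a power of two $T\in[d^2/2,d^2]$. Uniformly in $\lambda$, the fraction failing it is at most $C\sqrt{dP}$, and (3) gives $\mathbb EP\le C/d^2$. So with probability $1-\delta$, the fraction of bad cells is at most $C/(\delta\sqrt d)$ for every $\lambda$.

On a good cell no neuron changes its activation state, so $f$ is affine. Then $h=\operatorname{sign}f$ is monotone, in one direction or the other, in each of the $K$ cell coordinates. Writing $D_i$ for the discrete derivative,
$$|\hat h([K])|\le\mathbb E|D_ih|=|\hat h(\{i\})|\quad\text{for every }i.$$
Parseval gives $|\hat h([K])|\le K^{-1/2}$. Averaging over cells proves the accuracy bound.

*Batch sizes.* Compare the teacher with the exact teacher that has the same initialization. Their checkpoints differ uniformly by at most (2). This changes each student gradient by at most $n$ times (2) in $\ell_1$. The student's own sampling adds at most $Cn\sqrt{\log(nm_S/\delta)/B_S}$. Under the stated conditions, the total is at most $\omega/(2d^2)$. The exact gradient is $\omega z/2$, so the claim follows. ∎

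This theorem also covers the KL loss at a fixed temperature $\tau$. Up to a change of learning rate, that loss has supervision $2\tau\tanh(f_T/2\tau)$, which is within $\|f_T\|_\infty^3/(12\tau^2)$ of $f_T$. By Lemma B.4(4), an exact step has the required form with probability $1-\delta$ once $m_T\ge Cnd^3/(\tau^2\delta^3)$. Hard labels need a separate argument.

**Theorem B.8** (Hard labels). *There is $N(d)$ such that, if $n,m_T\ge N(d)$, the following holds with probability $1-o_d(1)$. After an exact step on $\operatorname{sign}f_T$, the student has accuracy at most $\frac12+d^{-1/6}$, for every width, learning rate and choice of output weights.*

*Proof.* We pass to a Gaussian limit, show that the resulting curriculum is close to a Gaussian vector, and apply Lemma B.5.

*Gaussian limit.* Let $f^\circ$ be $f_T$ with its off-support weights deleted. The pairs contribute independent centered terms to $f_T-f^\circ$, so for every $x$,
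$$m_T\,\mathbb E(f_T(x)-f^\circ(x))^2\le2\|v_{S^c}\|_2^2\to0\quad\text{as }n\to\infty.$$
Let $q_j(b)$ be the Fourier coefficient of $\sigma(X/(2d)+b)$ at a subset of $S$ of size $j$. By the central limit theorem, a fixed positive multiple of $\sqrt{m_T}f^\circ$ converges in law to
$$\Gamma(x)=\sum_{U\subseteq S,\ |U|\text{ odd}}g_U\chi_U(x)=z\cdot x_S+R(x).$$
The $g_U$ are independent centered Gaussians with variance $V_{|U|}=\mathbb E_bq_{|U|}^2/\mathbb E_bq_1^2$. In this proof, $z\sim N(0,I_d)$ denotes the degree-1 coefficients. Almost surely $\Gamma$ has no zeros. Hence $\mathbb E_x[\operatorname{sign}(f_T)x_S]$ converges in law, as $n,m_T\to\infty$, to $c'=\mathbb E_x[\operatorname{sign}(\Gamma)x_S]$.

Let $r^2=\operatorname{Var}R(x)$. By (1), for $j\ge2$, the number $4d\,q_j(b)$ is a degree-$(j-2)$ coefficient of $\mathbf 1\{X^\circ=-2db\}$. The parity of these $d-2$ bits is constant on that slice. Therefore $|q_j|=|q_{d+2-j}|$, and in particular $V_{d-1}=V_3$. Since $\binom djV_j\le r^2$ for odd $j\ge3$,
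$$V_j/r^2\le\tbinom d3^{-1}\quad\text{for all odd }j\ge3.\tag{4}$$

We also have $d^{-C}\le r^2\le8d$. The lower bound follows from $q_3(-1/d)=\Pr(X^\circ=2)/(2d(d-2))$ and $|q_1|\le1$. For the upper bound, the odd part of a neuron has squared norm at most $1/(4d)$, while $q_1(b)\ge1/(4d)$ for $b\ge0$.

*Conditional variance.* Given $z$, expand $\operatorname{sign}\Gamma(x)=\sum_\ell h_\ell(x)H_\ell(R(x)/r)$ in normalized Hermite polynomials. Then $\sum_\ell h_\ell(x)^2=1$. If $k$ is the correlation kernel of $R$, then
$$\operatorname{Var}(c'_i\mid z)=\sum_{\ell\ge1}\mathbb E_{x,x'}\big[h_\ell(x)x_i\,k(x,x')^\ell\,h_\ell(x')x'_i\big].$$
The eigenvalues of $k$ form a probability vector, bounded by (4). Those of the kernel $k^\ell$ are its $\ell$-fold convolution on the cube, so they obey the same bound. Hence $\operatorname{Var}(c'_i\mid z)\le\binom d3^{-1}$.

*Conditional mean.* Fourier inversion gives
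$$\mathbb E[c'_i\mid z]=\frac2\pi\int_0^\infty e^{-r^2t^2/2}\,\frac{\sin(tz_i)}t\prod_{j\ne i}\cos(tz_j)\,dt.$$
Set $\theta=\frac2\pi\int_0^\infty e^{-r^2t^2/2}\prod_j\cos(tz_j)\,dt$. We have $|\sin u-u\cos u|\le|u|^3/3$ and $\mathbb E|\cos(tz_j)|\le e^{-\min(t^2,1)/C}$. Together with the variance bound, these give
$$\mathbb E|c'_i-\theta z_i|\le Cd^{-3/2}+Ce^{-d/C}r^{-3}\le Cd^{-3/2}.$$

With probability $1-o_d(1)$, we have $\|z\|_2^2\le2d$ and $\|z\|_\infty\le d^{1/4}$. The integrand of $\theta$ is then nonnegative up to $d^{-1/4}$, and at least $1/C$ up to $(2d)^{-1/2}$. The remaining integral has expected absolute value at most $Ce^{-\sqrt d/C}/r$. So, with probability $1-o_d(1)$, we have $\theta\ge1/(C\sqrt d)$, and $z'=c'/\theta$ satisfies $\|z'-z\|_1\le d^{0.05}$.

*Applying Lemma B.5.* Take a power of two $T\in[d^{0.9}/2,d^{0.9}]$. Hoeffding's inequality on a grid of spacing $0.01$ gives the following, with probability $1-o_d(1)$:

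- The average of $|\sin(tz_i)|$ over $i$ is at most $0.8$ for all $|t|\le T$.
- The average of $|\cos(tz_i)|$ over $i$ is at most $0.8$ for all $1\le|t|\le T$.

Replacing $z$ by $z'$ changes these averages by at most $d^{-0.05}$. By the AM–GM inequality, the corresponding products are at most $0.9^d$. With the same probability, $\|z'\|_1\le2d$ and at least $d/10$ coordinates have $|z'_i|\in[\frac12,\frac32]$. The cosine product is then at most $e^{-dt^2/C}$ for $|t|\le1$.

Thus $z'$ has $P+Q\le Cd^{-1.4}$. For $J=4d$, the bound of Lemma B.5(2) is at most $Cd^{-0.2}\sqrt{\log d}<d^{-1/6}$.

Having a positive multiple for which this bound is below $d^{-1/6}$ is an open condition on a vector in $\mathbb R^d$. Convergence in law therefore transfers it to all sufficiently large $n,m_T$. Lemma B.3 completes the proof. ∎

### B.5. Mixed supervision and training of all layers

Take an exact step on $g=\alpha y+(1-\alpha)f_T$. By Lemmas B.1 and B.3, the student's support weights are
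$$w_{ki}=\pm\lambda\big(\sqrt{1-\kappa^2}\,s_{ki}+\kappa z_i\big),\qquad\kappa^2=\frac{(1-\alpha)^2\omega^2}{\alpha^2\zeta^2+(1-\alpha)^2\omega^2}.$$
The student's signs $s_{ki}$ are uniform and independent of $z$. The scale $\lambda$ is set by the learning rate.

Let $\Theta^*$ collect all student parameters at this point. Noisy gradient descent on the linear loss is
$$\Theta_0=\Theta^*+\xi_0,\qquad\Theta_{t+1}=\Theta_t+\eta'\,\nabla\mathbb E[yf_{\Theta_t}(x)]+\xi_{t+1},$$
where the $\xi_t\sim N(0,\rho^2I)$ are independent. The linear and hinge losses have the same gradient while $\|f\|_\infty<1$.

**Theorem B.9.** *Let $m_T\ge64d^4$, condition on balanced teacher biases, and suppose $\lambda\le1$. Put $M=1+(N+1)\rho^2$. After $N$ steps,*
$$\mathbb E\,\mathrm{acc}(f_{\Theta_N})\le\frac12+C\eta'M\sqrt{\frac{Nm_Sn}{\rho^3}}\;e^{-\kappa^2d/8}.$$

*Proof.* Consider the *null process*, which adds the noise but omits the gradients. Its law is unchanged by negating coordinate 1 of every hidden weight. This operation negates the correlation with $y$, so the null process has expected accuracy $\frac12$.

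Fix a neuron $(a,w,b)$ at any step of the null process. Its support weights are independent. Their characteristic function at $u$ is $\cos(\lambda\sqrt{1-\kappa^2}\,u)\,\phi(\lambda\kappa u)$ times a number in $[0,1]$. By Lemma B.4(3), this is nonnegative if $\lambda|u|\le\pi/2$. For all other $|u|\le2^{d+1}$, its modulus is at most $e^{-\kappa^2}$. Since $(1+e^{-\kappa^2})/2\le e^{-\kappa^2/4}$,
$$\mathbb E\sin^2(tw_i)\le\min(Mt^2,e^{-\kappa^2/4})\qquad(i\in S,\ |t|\le2^d).\tag{5}$$

The partial derivatives for this neuron are
$$a\,\mathbb E_x[yx_j\mathbf 1\{w\cdot x+b>0\}],\qquad a\,\mathbb E_x[y\mathbf 1\{w\cdot x+b>0\}],\qquad\mathbb E_x[y\,\sigma(w\cdot x+b)].$$
As functions of $b$, the three expectations have compact support. Their Fourier transforms have moduli at most
$$\frac{\prod_{i\in S\setminus\{j\}}|\sin(tw_i)|}{|t|},\qquad\frac{\prod_{i\in S}|\sin(tw_i)|}{|t|},\qquad\frac{\prod_{i\in S}|\sin(tw_i)|}{t^2}.$$
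The variables $a,w,b$ are independent, $\mathbb Ea^2\le M$, and $b$ has density at most $1/\rho$. By Plancherel and (5), each partial derivative has mean square at most $CM^2e^{-\kappa^2d/4}/\rho$. The contribution of $|t|>2^d$ is absorbed because $2^{-d}\le e^{-\kappa^2d/4}$.

By the chain rule,
$$\mathrm{KL}(\text{null}\,\|\,\text{actual})=\frac{\eta'^2}{2\rho^2}\sum_{t<N}\mathbb E_{\rm null}\big\|\nabla\mathbb E[yf_{\Theta_t}]\big\|_2^2\le\frac{C\eta'^2Nm_SnM^2}{\rho^3}\,e^{-\kappa^2d/4}.$$
Pinsker's inequality finishes the proof. ∎

### B.6. Sample complexity with rounded gradients

**Proposition B.10.** *Let $m_T\ge Cd^4/\delta^2$, $n\ge Cd^3/\delta^2$ and $m_S\ge Cd\log(d/\delta)$. Distill from $f_T$ with batch size $B_S\ge Cd^4\delta^{-4}\log(nm_S/\delta)$. In each hidden weight vector, replace the $d$ entries of largest magnitude by their signs divided by $2d$, and set the others to zero. With probability $1-\delta$, stage 2 on labels then reaches expected hinge loss $\varepsilon$ in $Cd^4/\varepsilon^2$ steps.*

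*Proof.* Lemma B.4 and union bounds give the following with probability $1-\delta/2$, for some $t\ge\delta/(Cd)$. Both initializations are balanced, and
$$\min_{i\in S}|z_i|\ge t,\qquad\max_{j\notin S}|z_j|\le t/4,\qquad\|f_T\|_\infty\le\frac C{\delta\sqrt{m_T}}.$$
By Hoeffding's inequality, with probability $1-\delta/2$, every coordinate of every batch gradient is within $\omega t/8$ of the corresponding coordinate of $\omega z/2$. Rounding then gives exactly the weights $\pm\operatorname{sign}(z_S)/(2d)$ on $S$, and zero elsewhere.

The value $u=\operatorname{sign}(z_S)\cdot x_S/(2d)$ lies in $\{j/d:|j|\le d/2\}$, and $y$ alternates along this set. Interpolate these values linearly, starting from zero at $u=-\frac12-\frac1d$. This writes $y$ as a combination of at most $d+1$ neurons, with biases in $\mathcal B$ and coefficients of magnitude at most $4d$.

Spread each coefficient evenly over the pairs with that bias. The resulting output weights have zero loss and satisfy $\sqrt{m_S}\|a^*\|_2\le Cd^2$. Apply Fact A.4. ∎
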